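# Rényi Classifiers via Joint Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a binary label $Y$ is to be predicted from a discrete feature vector $\mathbf X$, and that only some marginals of their joint distribution are known. Razaviyayn, Farnia and Tse [1] showed that their randomized *Rényi classifier* has worst case error at most twice the minimax error.

We derive this theorem from one identity: the probability that a draw from the true posterior and a second classifier are both wrong does not depend on the second classifier. The identity gives both the lower and the upper bound, with no gradient computation, duality or minimax theorem. We also treat the feature vectors at which the formula defining the classifier reads $0/0$.

## 1 Introduction

Low order marginals of $(\mathbf X,Y)$ can often be estimated when the full distribution cannot. They determine a convex class of distributions, and a classifier can be judged by its largest error over that class. The approach of [1] selects the member of the class with the least Hirschfeld-Gebelein-Rényi (HGR) correlation, following [2]. It then outputs each label with probability proportional to the square of its posterior. The main result, [1, Theorem 2], is that this rule is within a factor two of optimal.

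Why should a rule fitted to one member of the class work for all of them, and why should the posterior be squared? Both questions have short answers if we run two classifiers together and count only their common mistakes. This note contributes the following.

- A proof of [1, Theorem 2] from a single identity, valid for every compact convex class.
- An elementary treatment of feature vectors of probability zero, with an example showing that the rule cannot be chosen arbitrarily there.

**Related Work:** A factor two guarantee under marginal constraints was obtained earlier for the Discrete Chebyshev Classifier [3]. The main text of [1] relates its surrogate objective to the minimax error through the minimax theorem and an inequality for harmonic means. It defers the proof of the theorem to a supplement, which we have not seen and so do not compare with line by line.

The closest other work is the generalized maximum entropy theory of Grünwald and Dawid [4], with its conditional versions by Farnia and Tse [5] and by Mazuelas, Shen and Pérez [6]. For quadratic loss, their saddle point theorems ([5, Theorem 1.A], [6, Theorem 1]) imply our inequality (6). When all feature vectors have positive probability, (6) also follows from [5, Theorem 1.B], or from differentiating the surrogate and simplifying the first order optimality condition. These last two routes are already short. Our saving over them is in ingredients: Lemma 1 replaces both the Bayes optimality or gradient calculation behind the upper bound and the separate comparison behind the lower bound.

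Several ideas used here are borrowed. Mixing a maximizer with a competitor and letting the weight vanish is a standard step in maximum entropy arguments [4, 5, 7]. The joint error of two classifiers was used to study majority votes in [8, 9], and Remark 1 uses the second order bound of [9]. Lemma 1 is the orthogonality principle of least squares, written for binary labels. Comparing repeated posterior draws with the Bayes rule goes back to work on nearest neighbors [10, 11]. What we add is the use of the joint error of the posteriors of *two different* distributions to prove the guarantee. None of the cited results is assumed below.

## 2 Problem Formulation

Let $\mathbf X$ take values in a finite set $\mathcal X^d$, and let $Y\in\{0,1\}$. We identify a distribution with the vector $\mathbf p=(p_{\mathbf x,y})$ and write $p_{\mathbf x}=p_{\mathbf x,0}+p_{\mathbf x,1}$. Let $\mathcal C$ be a nonempty compact convex set of distributions. Any consistent collection of marginal constraints defines such a set. An example is $\mathcal C_{\rm pairwise}$, which fixes the laws of all pairs $(X_i,X_j)$ and $(X_i,Y)$.

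On input $\mathbf x$, a randomized rule $\delta$ outputs $0$ with probability $q_\delta^{\mathbf x}$ and $1$ otherwise. Its error under $\mathbf p$ and the minimax error are

$$
\mathbb P_{\mathbf p}(\delta(\mathbf X)\ne Y)=\sum_{\mathbf x}\Big[p_{\mathbf x,1}q_\delta^{\mathbf x}+p_{\mathbf x,0}(1-q_\delta^{\mathbf x})\Big],
\qquad
e^*\triangleq\min_\delta\max_{\mathbf p\in\mathcal C}\mathbb P_{\mathbf p}(\delta(\mathbf X)\ne Y).
$$

The surrogate problem of [1] is

$$
\theta\triangleq\max_{\mathbf p\in\mathcal C}H(\mathbf p),
\qquad
H(\mathbf p)\triangleq\sum_{\mathbf x}\frac{p_{\mathbf x,0}\,p_{\mathbf x,1}}{p_{\mathbf x}},
\tag{1}
$$

where a term with $p_{\mathbf x}=0$ is zero. Each term lies in $[0,p_{\mathbf x}]$, so $H$ is continuous and the maximum is attained. Fix any maximizer $\widetilde{\mathbf p}$. The Rényi classifier $\widetilde\delta$ and its worst case error are given by

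$$
q_{\widetilde\delta}^{\mathbf x}\triangleq\frac{\widetilde p_{\mathbf x,0}^{\,2}}{\widetilde p_{\mathbf x,0}^{\,2}+\widetilde p_{\mathbf x,1}^{\,2}},
\qquad
\widetilde e\triangleq\max_{\mathbf p\in\mathcal C}\mathbb P_{\mathbf p}(\widetilde\delta(\mathbf X)\ne Y).
\tag{2}
$$

## 3 Worst Case Error via Joint Errors

Run two rules $\sigma$ and $\delta$ on the same input, with independent randomness. The probability that both are wrong is

$$
J_{\mathbf p}(\sigma,\delta)\triangleq\sum_{\mathbf x}\Big[p_{\mathbf x,1}\,q_\sigma^{\mathbf x}\,q_\delta^{\mathbf x}+p_{\mathbf x,0}\,(1-q_\sigma^{\mathbf x})(1-q_\delta^{\mathbf x})\Big].
\tag{3}
$$

This quantity is linear in $\mathbf p$ and symmetric in the two rules.

Call $\sigma$ a *sampler* of $\mathbf p$ if it draws its output from the posterior, that is, if $q_\sigma^{\mathbf x}=p_{\mathbf x,0}/p_{\mathbf x}$ whenever $p_{\mathbf x}>0$. At each $\mathbf x$, a sampler makes its two kinds of mistake equally often. Given that it errs, the label is therefore a fair coin, and all second guesses are equally good.

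**Lemma 1.** *If $\sigma$ is a sampler of $\mathbf p$, then $J_{\mathbf p}(\sigma,\delta)=H(\mathbf p)$ for every rule $\delta$.*

**Proof.** Both $p_{\mathbf x,1}q_\sigma^{\mathbf x}$ and $p_{\mathbf x,0}(1-q_\sigma^{\mathbf x})$ equal the term of $H(\mathbf p)$ indexed by $\mathbf x$. Their weights in (3) sum to one. ∎

We can now prove the theorem whenever (2) defines the classifier. The next section covers the case in which it does not.

**Theorem 1** ([1, Theorem 2])**.** *Suppose that (2) is well defined, that is, $\widetilde p_{\mathbf x}>0$ for all $\mathbf x$. Then*

$$
\theta\le\widetilde e\le2\theta\le2e^*.
\tag{4}
$$

**Proof.** Let $\widetilde\sigma$ be the sampler of $\widetilde{\mathbf p}$. Under $\widetilde{\mathbf p}$, every rule $\delta$ errs with probability at least $J_{\widetilde{\mathbf p}}(\widetilde\sigma,\delta)=\theta$. Hence $\theta\le e^*\le\widetilde e$.

Fix $\mathbf p\in\mathcal C$. For $0<t<1$, let $\sigma_t$ be the sampler of $\mathbf r_t=(1-t)\widetilde{\mathbf p}+t\mathbf p\in\mathcal C$. Lemma 1 applies to the pair $(\sigma_t,\widetilde\sigma)$ under both $\mathbf r_t$ and $\widetilde{\mathbf p}$, so

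$$
\theta\;\ge\;H(\mathbf r_t)\;=\;J_{\mathbf r_t}(\sigma_t,\widetilde\sigma)\;=\;(1-t)\,\theta+t\,J_{\mathbf p}(\sigma_t,\widetilde\sigma).
\tag{5}
$$

Thus $J_{\mathbf p}(\sigma_t,\widetilde\sigma)\le\theta$. Since $\widetilde p_{\mathbf x}>0$, we have $q_{\sigma_t}^{\mathbf x}\to q_{\widetilde\sigma}^{\mathbf x}$ as $t\to0$. Therefore

$$
J_{\mathbf p}(\widetilde\sigma,\widetilde\sigma)\le\theta\qquad\text{for all }\mathbf p\in\mathcal C.
\tag{6}
$$

Finally, write $s_{\mathbf x}=q_{\widetilde\sigma}^{\mathbf x}$. Since $s^2+(1-s)^2\ge\frac12$ for every $s$,

$$
\mathbb P_{\mathbf p}(\widetilde\delta(\mathbf X)\ne Y)
=\sum_{\mathbf x}\frac{p_{\mathbf x,1}s_{\mathbf x}^2+p_{\mathbf x,0}(1-s_{\mathbf x})^2}{s_{\mathbf x}^2+(1-s_{\mathbf x})^2}
\le2J_{\mathbf p}(\widetilde\sigma,\widetilde\sigma)\le2\theta.
\tag{7}
$$

This proves (4). ∎

The proof explains the squares in (2). The Rényi classifier draws pairs of labels from the posterior until a pair agrees, and outputs the common value. A pair is jointly wrong with probability at most $\theta$, and at each $\mathbf x$ it agrees with probability at least $\frac12$.

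**Remark 1.** The factor four bound for the maximum a posteriori rule [1, Theorem 1], whose proof is omitted there, also follows. This rule outputs a most likely output of $\widetilde\sigma$. If it errs on $(\mathbf x,y)$, then two independent runs of $\widetilde\sigma$ both err on $(\mathbf x,y)$ with probability at least $\frac14$. By (6), its worst case error is at most $4\theta\le4e^*$.

## 4 Feature Vectors of Probability Zero

When $\widetilde p_{\mathbf x}=0$, formula (2) leaves $\widetilde\delta(\mathbf x)$ unspecified. The choice matters, because other members of $\mathcal C$ may give $\mathbf x$ positive probability.

**Example.** Let $\mathcal C_{\rm pairwise}$ be defined by the marginals of three independent fair bits $X_1,X_2,X_3$ and the label $Y=X_1$. Every member satisfies $Y=X_1$ almost surely, so $\theta=e^*=0$ and every member maximizes $H$. The class has one member with $\mathbf X$ uniform on the strings of even parity, and another with $\mathbf X$ uniform on those of odd parity. Take the first as $\widetilde{\mathbf p}$. Completing (2) by a fair coin, or by a fixed default label, gives error $\frac12$ under the second.

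So (4) cannot hold for every completion. A suitable one always exists, as we now show by adding a little uniform noise.

**Theorem 2.** *For every maximizer $\widetilde{\mathbf p}$, the rule (2) can be extended to the vectors with $\widetilde p_{\mathbf x}=0$ so that (4) holds.*

**Proof.** It suffices to find a sampler $\widetilde\sigma$ of $\widetilde{\mathbf p}$ that satisfies (6). Indeed, with $s_{\mathbf x}=q_{\widetilde\sigma}^{\mathbf x}$, the formula $q_{\widetilde\delta}^{\mathbf x}=s_{\mathbf x}^2/(s_{\mathbf x}^2+(1-s_{\mathbf x})^2)$ then extends (2) and obeys (7). The proof of $\theta\le e^*\le\widetilde e$ did not use positivity.

Let $\mathbf u$ be the uniform distribution, and write $\mathbf p^\varepsilon=(1-\varepsilon)\mathbf p+\varepsilon\mathbf u$ for $0<\varepsilon<1$. Let $\mathbf m_\varepsilon$ maximize $H$ over the compact convex class $\{\mathbf p^\varepsilon:\mathbf p\in\mathcal C\}$, and let $\tau_\varepsilon$ be its sampler. All entries of $\mathbf m_\varepsilon$ are positive, so (6) applies to this class:

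$$
J_{\mathbf p^\varepsilon}(\tau_\varepsilon,\tau_\varepsilon)\le H(\mathbf m_\varepsilon)\qquad\text{for all }\mathbf p\in\mathcal C.
$$

By compactness, along some sequence $\varepsilon\to0$ the rules $\tau_\varepsilon$ converge to a rule $\widetilde\sigma$ and the distributions $\mathbf m_\varepsilon$ converge to a member of $\mathcal C$. By continuity, $\widetilde\sigma$ satisfies (6).

It remains to check that $\widetilde\sigma$ is a sampler of $\widetilde{\mathbf p}$. Let $\sigma$ be any such sampler. By (3), (6) and Lemma 1,

$$
\sum_{\mathbf x}\widetilde p_{\mathbf x}\big(q_{\widetilde\sigma}^{\mathbf x}-q_\sigma^{\mathbf x}\big)^2
=J_{\widetilde{\mathbf p}}(\widetilde\sigma,\widetilde\sigma)-2J_{\widetilde{\mathbf p}}(\sigma,\widetilde\sigma)+J_{\widetilde{\mathbf p}}(\sigma,\sigma)
\le\theta-2\theta+\theta=0.
$$

Hence $\widetilde\sigma$ agrees with $\sigma$ wherever $\widetilde p_{\mathbf x}>0$. ∎

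**Remark 2.** In the separable case used for computation in [1], the completion is explicit. There $\mathcal C=\mathcal C_{\rm pairwise}$, and $\widetilde{\mathbf p}$ has a sampler of the form $q_{\widetilde\sigma}^{\mathbf x}=1-\sum_i\zeta_i(x_i)$. Then

$$
J_{\mathbf p}(\widetilde\sigma,\widetilde\sigma)=\mathbb E_{\mathbf p}\Big[\Big(Y-\sum_i\zeta_i(X_i)\Big)^2\Big]
$$

depends only on pairwise marginals. It therefore equals $\theta$ throughout the class, and (6) holds for this sampler.

## 5 Relation to HGR Correlation

For completeness, we recover the interpretation of $\widetilde{\mathbf p}$ given in [1, Lemma 1]. The HGR correlation $\rho(\mathbf X,Y)$ is the supremum of $\mathbb E[f(\mathbf X)g(Y)]$ over functions with mean zero and variance one. It is taken to be zero if $\mathbf X$ is constant.

For a nonconstant binary $Y$, the only choices of $g$ are $\pm(Y-\mathbb EY)/\sqrt{\operatorname{Var}Y}$. Optimizing over $f$ by Cauchy–Schwarz, and then using the law of total variance, gives

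$$
\rho^2(\mathbf X,Y)=\frac{\operatorname{Var}\big(\mathbb E[Y\mid\mathbf X]\big)}{\operatorname{Var}Y}
=1-\frac{\mathbb E\big[\operatorname{Var}(Y\mid\mathbf X)\big]}{\operatorname{Var}Y}
=1-\frac{H(\mathbf p)}{\operatorname{Var}Y}.
$$

**Observation:** If all members of $\mathcal C$ give $Y$ the same nondegenerate law, then the maximizers in (1) are exactly the distributions of minimum HGR correlation. Theorems 1 and 2 thus give the factor two guarantee for the minimum HGR correlation principle.
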